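# Conformalization of Sparse Generalized Linear Models from a Single Tangent

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction refits a model for every candidate label. For $\ell_1$-penalized models, homotopy methods follow the resulting solution path through each change of the active set. We prove that these changes can asymptotically be ignored. We assume i.i.d. data with $p=O(n)$, bounded fourth moments, noisy labels, a design of operator norm $O(\sqrt n)$, and a convex loss with bounded, Lipschitz second derivative. The objective must have curvature of order $n$, either globally or, for sparse solutions, in sparse directions. The tangent at the training fit then describes the path to first order. For losses of the residual, the full conformal set is an explicit interval up to a vanishing error. Under global curvature, as for the elastic net, this error has a computable bound, so one fit gives finite-sample coverage. The same argument proves consistency of approximate leave-one-out cross-validation, without the noise condition. We need no Gaussianity, no independence between features, and no regression model.

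## 1 Introduction

A prediction is far more useful when it comes with a statement of its uncertainty. From data $\mathcal D_n=\{(x_i,y_i)\}_{i\le n}$ and a new feature vector $x=x_{n+1}$, we want a set that contains $y_{n+1}$ with probability $1-\alpha$.

The simplest proposal fits $\hat\beta$ on $\mathcal D_n$, predicts $\hat y=x^\top\hat\beta$, and reports $[\hat y-Q,\hat y+Q]$. Here $Q$ is the $k$-th smallest absolute training residual and $k=\lceil (n+1)(1-\alpha)\rceil$. When many variables are selected, training residuals are optimistic and this interval is too short.

Full conformal prediction (Vovk et al., 2005) removes the optimism. For a candidate $z$, let $\beta^\star(z)$ be the fit on $\mathcal D_n\cup\{(x,z)\}$. Let $Q(z)$ be the $k$-th smallest of $|y_i-x_i^\top\beta^\star(z)|$, $i\le n$, and $+\infty$ if $k>n$. For exchangeable data, the set
$$\Gamma=\{z:\ |z-x^\top\beta^\star(z)|\le Q(z)\}$$
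has coverage at least $1-\alpha$. Computing it seems to require the whole path $z\mapsto\beta^\star(z)$.

Guha, Ndiaye and Huo (2023) approximate this path for sparse generalized linear models. They linearize on the current active set, locate the next *kink*, where that set changes, and call a solver there. The work is repeated at every kink and for every test point. Their method rests on the fact that the active set survives small perturbations. In high dimension, one observation need not be small in this sense. We ask whether the kinks matter at all.

**Contributions.** Under the moment, curvature and noise assumptions of Section 2.1, they asymptotically do not.

- The tangent at $\hat\beta$ approximates the sparse solutions of the path, on bounded windows, with error $o_P(n^{-1/2})$ (Theorem 3).
- For a loss of the residual with derivative $\psi$, the set $\Gamma$ agrees up to $o_P(1)$, among candidates with sparse solutions, with
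$$\mathcal I=\big[\hat y-Q+\kappa\,\psi(-Q),\ \ \hat y+Q+\kappa\,\psi(Q)\big],\qquad \kappa=x_A^\top H_{AA}^{-1}x_A. \tag{1}$$
Here $A$ and $H$ are the active set and Hessian of the training fit (Theorem 4). Under global curvature there is no restriction on the candidates.
- Under global curvature, a computable enlargement of $\mathcal I$ always contains $\Gamma$ (Theorem 1). The enlargement vanishes. With a strongly convex loss, smooth label densities and standardized features, it is $O_P(n^{-1/4})$ (Theorem 6).
- Approximate leave-one-out (ALO) predictions are consistent, even without label noise (Theorem 5).

The main new step is Theorem 2, which shows that features lying close to a kink barely respond to a new observation.

**Related Works.** Lei (2019) gave the exact homotopy for the quadratic loss. Ndiaye and Takeuchi (2019) and Ndiaye (2022) enclose $\Gamma$ using error bounds, an idea we reuse. The first method needs a sequence of refits. The second needs one fit, but its stability bound is of order one when $p$ and the curvature are proportional to $n$. Razafindrakoto et al. (2026) treat kernel methods. Bhattacharyya et al. (2026) correct general approximations, with coverage $1-2\alpha$.

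Amann (2025) justifies freezing the quantile $Q$ for stable scores, but in general still refits to evaluate the test score. Gibbs and Candès (2025) analyze ridge-type penalties in proportional dimension and treat the Lasso heuristically. Clarté and Zdeborová (2025) and Cong and Liu (2026) accelerate conformal inference by message passing and by ALO.

Formula (1) is what the ALO heuristic predicts (Obuchi and Kabashima, 2016; Rahnama Rad and Maleki, 2020). Our contribution is its proof. For $\ell_1$ penalties, the consistency proofs for ALO that we know require a support that does not change (Stephenson and Broderick, 2020) or Gaussian features (Auddy et al., 2024; Bellec, 2025). Auddy et al. also work by controlling the features near a kink. Our argument does not need such features to be rare, and it allows dependent and discrete data.

**Notation.** The matrix $X$ has rows $x_1^\top,\dots,x_n^\top$ and columns $X_j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $v_S$ is the restriction of $v$ to $S$. Primes on $\ell(y,u)$ are derivatives in $u$. The letter $C$ denotes constants that depend only on the loss and on the constant $K$ below.

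## 2 Sparse Generalized Linear Models

For $\lambda>0$ and $\rho\ge0$, let $\hat\beta$ be the minimizer of smallest norm of
$$F(\beta)+\lambda\|\beta\|_1,\qquad F(\beta)=\sum_{i=1}^n\ell(y_i,x_i^\top\beta)+\frac\rho2\|\beta\|^2 .$$
Fits on other samples use the same $\lambda$ and $\rho$. Throughout,
$$\ell\ge0,\qquad 0\le\mu\le\ell''\le1,\qquad \ell''(y,\cdot)\text{ is }L\text{-Lipschitz}.$$
We call $\ell$ a *residual loss* if $\ell(y,u)=\varphi(y-u)$ with $\varphi(0)=0$, and then write $\psi=\varphi'$.

Up to scaling, our conditions cover the quadratic, logistic, log-cosh and pseudo-Huber losses. Power losses with exponent below two and the Linex loss have unbounded second derivatives. They are covered only after smoothing or truncating that derivative.

### 2.1 Assumptions and Properties

As $n\to\infty$, the loss, the level $\alpha$ and a constant $K\ge1$ stay fixed. The distribution, $p$, $\lambda$, $\rho$ and a sparsity level $s$ may depend on $n$. Call a sample *regular* if $\|X\|^2\le Kn$, its fit is $s$-sparse, and
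$$\rho\|v\|^2+\mu\|Xv\|^2\ge n\|v\|^2/K\quad\text{for all }3s\text{-sparse }v. \tag{2}$$

- **(A1) Moments.** The data are i.i.d., $p\le Kn$ and $\rho\le Kn$. Also $\mathbb E\,\ell'(y_1,0)^4\le K$, and $\mathbb E(v^\top x_1)^4\le K$ for every unit vector $v$.
- **(A2) Regularity.** Samples of sizes $n-1$, $n$ and $n+1$ are regular with probability tending to one.
- **(A3) Noise.** Almost surely, $\inf_u\mathbb E[\min\{1,\ell'(y_1,u)^2\}\mid x_1]\ge1/K$.

The choice $s=p$ imposes no sparsity, and we call it *global curvature*. Condition (2) then holds automatically for the elastic net with $\rho\ge n/K$. It also holds for $\rho=0$ if $\mu\lambda_{\min}(X^\top X)\ge n/K$.

Smaller $s$ accommodates $\rho=0$ with $p>n$. Suppose the rows are sub-Gaussian with second-moment matrix bounded above and below, and $\mu>0$. Standard bounds (Vershynin, 2018) and a union bound over supports give the norm condition and (2), with $s$ a small multiple of $n$. For a residual loss, $\psi^2\le2\varphi$ and $\varphi(y)\le y^2/2$. Comparing the objective with its value at zero and using the optimality conditions gives
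$$\lambda^2\|\hat\beta\|_0\le\|X^\top\psi(y-X\hat\beta)\|^2\le\|X\|^2\|y\|^2 .$$
So (A2) holds if $\mathbb Ey_1^4\le K$ and $\lambda/\sqrt n$ exceeds a large enough constant.

We write $\mathcal Z_s$ for the set of candidates $z$ such that $\beta^\star(z)$ is $s$-sparse. It contains every candidate when $s=p$. In the preceding example it contains $[-\sqrt n,\sqrt n]$ with probability tending to one.

## 3 Efficient Computation of the Solution Path

### 3.1 Tilts and Margins

Call $b$ a *$u$-tilt* if it minimizes $F(\beta)+\lambda\|\beta\|_1-u^\top\beta$. Equivalently,
$$c_b:=u-\nabla F(b)\in\lambda\,\partial\|b\|_1 .$$
The solution $\beta^\star(z)$ is a $\tau x$-tilt with $\tau=-\ell'(z,x^\top\beta^\star(z))$.

Following Minty (1962), we encode $b$ and $c_b$ by one vector, $w_b=nb+c_b$. Let $\operatorname{soft}(w)=\operatorname{sign}(w)(|w|-\lambda)_+$, applied coordinatewise. Then $nb=\operatorname{soft}(w_b)$ and $c_b=w_b-\operatorname{soft}(w_b)$.

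For the training fit, which is a $0$-tilt, we write $c$ and $w$. Its active set is $A=\{j:|w_j|>\lambda\}$. The *margin* of feature $j$ is its distance to a kink:
$$d_j=\big||w_j|-\lambda\big|,\qquad S_t=\{j:d_j\le t\}.$$

### 3.2 Solution Estimation

Let $W=\operatorname{diag}(\ell''(y_i,x_i^\top\hat\beta))$ and $H=X^\top WX+\rho I$. Let $M$ be $H_{AA}^{-1}$ padded with zeros, and $M=0$ if the inverse does not exist. Let $P$ be the coordinate projection on $A$.

If the active set is frozen, a tilt $u$ moves $\hat\beta$ by $Mu$ and $w$ by $Gu$, to first order, where
$$G=nM+I-HM,\qquad PG=nM .$$
We follow this one direction for all candidates:
$$\tilde\beta(z)=\hat\beta+\tau(z)Mx,\qquad \tau(z)=-\ell'\big(z,\hat y+\kappa\tau(z)\big),\qquad\kappa=x^\top Mx .$$
The scalar equation has a unique solution, because $\tau\mapsto\tau+\ell'(z,\hat y+\kappa\tau)$ has slope at least one.

## 4 Conformal Prediction for Sparse GLM

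Take a residual loss. Along $\tilde\beta$, the candidate whose residual equals $r$ is
$$\zeta(r)=\hat y+r+\kappa\psi(r).$$
The interval (1) is $\mathcal I=[\zeta(-Q),\zeta(Q)]$. For the quadratic loss it is $\hat y\pm(1+\kappa)Q$. For real $\epsilon$, put $\mathcal I^{\epsilon}=[\zeta(-Q)-\epsilon,\zeta(Q)+\epsilon]$. Let $R_{(1)}\le\dots\le R_{(n)}$ be the absolute training residuals.

**Algorithm 1 (Conformal interval from one fit).**

1. Fit $\hat\beta$. Set $\gamma=\rho+\mu\lambda_{\min}(X^\top X)$ and $\Lambda=\rho+\|X\|^2$. If $\gamma=0$, return $\mathbb R$.
2. Given $x$, set $l=\lfloor4\|X\|^2\|x\|^2/\gamma^2\rfloor$. If $k+l>n$, return $\mathbb R$. Otherwise set $r_*=(2+\kappa)R_{(k+l)}$.
3. With $|\cdot|$ and $(\cdot)_+$ applied coordinatewise, compute
$$\eta=\frac1\gamma\Big[\Big(1+\frac{2\Lambda}n\Big)\big\|(r_*|Gx|-d)_+\big\|+\frac L2\,r_*^2\,\|X\|\,\|XMx\|_4^2\Big]. \tag{3}$$
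4. Return $\mathcal I^\epsilon$, where
$$\epsilon=(1+\kappa)\big(r_*\|XMx\|_\infty+\|X\|\eta\big)+\|x\|\eta . \tag{4}$$

After preprocessing the training fit, each test point costs $O(np+|A|^2)$ operations.

**Theorem 1 (Finite-sample validity).** *Let $\ell$ be a residual loss. For any data on which Algorithm 1 reaches step 4,*
$$\mathcal I^{-\epsilon}\subset\Gamma\subset\mathcal I^{\epsilon}.$$
*Consequently, for exchangeable data, its output contains $y_{n+1}$ with probability at least $1-\alpha$.*

## 5 Theoretical Analysis

The first term of (3) is the price of ignoring the kinks. The coordinates of $Gx$ are typically $O(1)$, so only features with bounded margin can contribute substantially to it. Without a model for the data, we cannot show that such features are few. We show instead that they hardly move.

**Theorem 2 (Features near a kink).** *Under (A1) and (A2), for every fixed $t$,*
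$$\ell'(y_{n+1},\hat y)^2\cdot\frac1n\big\|(Gx)_{S_t}\big\|^2\longrightarrow0\quad\text{in probability}.$$
*If (A3) also holds, then $\|(Gx)_{S_t}\|=o_P(\sqrt n)$.*

The idea is as follows. Resampling $m$ observations does not change the distribution of the margins. If $t$ is chosen so that few margins lie in a long range above $t$, almost all features of $S_t$ must stay within $t$ of their kink. They therefore move by $O(t)$, however large $m$ is. But the responses to $m$ fresh observations are nearly orthogonal, and together they have size $\sqrt m$ times one response. So one response must be small. Choosing an almost empty range of scales is a device familiar from concentration-compactness (Lions, 1984).

**Theorem 3 (Solution path).** *Under (A1)–(A3), for every fixed $R$,*
$$\sup\big\{\|\beta^\star(z)-\tilde\beta(z)\|:\ z\in\mathcal Z_s,\ |\ell'(z,\hat y)|\le R\big\}=o_P(n^{-1/2}).$$
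*In particular, uniformly over these candidates, the vector of all $n+1$ fitted values has Euclidean error $o_P(1)$.*

**Theorem 4 (Conformal set).** *Assume (A1)–(A3), a residual loss, and $y_1=O_P(1)$. There is $\epsilon_n=o_P(1)$ such that, with probability tending to one,*
$$\mathcal I^{-\epsilon_n}\cap\mathcal Z_s\ \subset\ \Gamma\cap\mathcal Z_s\ \subset\ \mathcal I^{\epsilon_n}.$$
*If $s=p$, then $\mathcal Z_s=\mathbb R$ and one may take for $\epsilon_n$ the value computed by Algorithm 1.*

The correction in (1) is not negligible. If $\mathbb Exx^\top\succeq I/K$, then on regular samples $\mathbb E[\kappa\mid\mathcal D_n]\ge|A|/(Cn)$.

Next, let $\beta^+$ and $M^+$ be the analogues of $\hat\beta$ and $M$ for a labeled sample of size $n+1$. Put $h_i=x_i^\top M^+x_i$, and let $\ell_i'$, $\ell_i''$ be the derivatives at $(y_i,x_i^\top\beta^+)$. Let $\beta^{-i}$ be the fit without observation $i$.

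**Theorem 5 (Approximate leave-one-out).** *Under (A1) and (A2), for every $\delta>0$, the fraction of indices $i\le n+1$ with*
$$\Big|x_i^\top\beta^++\frac{\ell_i'\,h_i}{1-\ell_i''h_i}-x_i^\top\beta^{-i}\Big|>\delta$$
*tends to zero in probability.*

This includes elastic-net logistic regression with an arbitrary conditional law of the labels. Theorems 2–5 give no rate. A smooth label density provides one.

**Theorem 6 (Rate).** *Assume (A1), (A2) with $s=p$, a residual loss with $\mu>0$, and $y_1=O_P(1)$. Suppose that $\min_j\|X_j\|^2\ge n/K$ with probability tending to one. Suppose also that $y_1$ has an absolutely continuous conditional density $f$ given $x_1$, with $\int(f')^2/f\le K$ almost surely. Then Algorithm 1 has $\epsilon=O_P(n^{-1/4})$.*

## 6 Examples

We report no numerical experiments. Two examples show that Theorem 3 fails without assumptions of the above kind. Both use the quadratic loss and $p=\rho=n$.

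**Bounded covariance is not enough.** Let $x_i=\sqrt n\,e_{j_i}$ with $j_i$ uniform, let the labels be independent signs, and take $\lambda=\sqrt n/2$. Then $\mathbb Exx^\top=I$, and (2) and (A3) hold. The fourth-moment and operator-norm bounds fail. With probability tending to $1/e$, the test coordinate is absent from the training data, so $x^\top\tilde\beta(1)=0$. But $x^\top\beta^\star(1)$ then minimizes $\frac12(1-u)^2+\frac12u^2+\frac12|u|$, and so equals $1/4$.

**Noise is needed.** Let the features be independent signs, let all labels be zero, and take $\lambda=1$. Then (A1) and (A2) hold, and $\tilde\beta\equiv0$. Optimality at $z=2$ gives
$$\|2x-(X^\top X+xx^\top+nI)\beta^\star(2)\|\le\sqrt n .$$
Since $\|x\|=\sqrt n$, we get $\|\beta^\star(2)\|\ge n^{-1/2}/C$ with probability tending to one.

## 7 Conclusion

Under moment, curvature and noise conditions, the kinks of the label path have no first-order effect, and one fit determines the full conformal set asymptotically. Three questions remain open. We have no rate without a smooth label density. For the pure $\ell_1$ penalty with $p>n$, we obtain the asymptotic formula but no computable error bound. Losses with unbounded curvature are not covered.

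## Appendix A. Proofs for the Conformal Interval

Monotonicity of $\partial\|\cdot\|_1$ shows that every $u$-tilt $b$ satisfies
$$u^\top(b-\hat\beta)\ \ge\ \rho\|b-\hat\beta\|^2+\mu\|X(b-\hat\beta)\|^2\ \ge\ 0. \tag{5}$$

**Lemma 7.** *Let $\ell$ be a residual loss and let $\hat\beta$ be $s$-sparse. Suppose $\gamma>0$ satisfies $\rho\|v\|^2+\mu\|Xv\|^2\ge\gamma\|v\|^2$ for all $2s$-sparse $v$. Define $l$ and $r_*$ as in Algorithm 1, and assume $k+l\le n$. Let $\eta$ be any number such that*
$$\|b-\hat\beta-\tau Mx\|\le\eta\quad\text{for every }s\text{-sparse }\tau x\text{-tilt }b\text{ with }|\tau|\le r_*. \tag{6}$$
*Then $\mathcal I^{-\epsilon}\cap\mathcal Z_s\subset\Gamma\cap\mathcal Z_s\subset\mathcal I^\epsilon$, with $\epsilon$ given by (4).*

*Proof.* Fix $z\in\mathcal Z_s$. Put $b=\beta^\star(z)$, $r=z-x^\top b$ and $\tau=\psi(r)$. Then $b$ is a $\tau x$-tilt and $|\tau|\le|r|$. By (5), $\|b-\hat\beta\|\le|\tau|\|x\|/\gamma$ and $r\,x^\top(b-\hat\beta)\ge0$.

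We first show that $|r|\le r_*$ whenever $z\in\Gamma\cup\mathcal I$. Assume $r\ne0$. Since $\|X(b-\hat\beta)\|\le|r|\|X\|\|x\|/\gamma$, at most $l$ training residuals move by $|r|/2$ or more. Hence $Q(z)\le R_{(k+l)}+|r|/2$, and $z\in\Gamma$ implies $|r|\le2R_{(k+l)}$. If instead $z\in\mathcal I$, then $|r|\le|z-\hat y|\le(1+\kappa)Q$.

For $|r|\le r_*$, condition (6) gives
$$|Q(z)-Q|\le\epsilon_1:=r_*\|XMx\|_\infty+\|X\|\eta,\qquad |z-\zeta(r)|\le\|x\|\eta .$$
The map $\zeta$ is strictly increasing and $(1+\kappa)$-Lipschitz. If $z\in\Gamma$, then $|r|\le Q+\epsilon_1$, so $z\in\mathcal I^\epsilon$. If $z\in\mathcal I^{-\epsilon}$, then $\zeta(-Q+\epsilon_1)\le\zeta(r)\le\zeta(Q-\epsilon_1)$. Thus $|r|\le Q-\epsilon_1\le Q(z)$, and $z\in\Gamma$. ∎

**Proof of Theorem 1.** By Lemma 7 with $s=p$, it suffices to check (6) for the value (3). Put
$$b_1=\hat\beta+\tau Mx,\qquad b_2=\operatorname{soft}(w+\tau Gx)/n,\qquad e=n(b_2-b_1).$$
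The function $\operatorname{soft}$ has slopes $0$ and $1$, and its slope is $P_{jj}$ within distance $d_j$ of $w_j$. Since $PG=nM$, we get $|e_j|\le(|\tau(Gx)_j|-d_j)_+$.

The vector
$$c_2=w+\tau Gx-nb_2=c+\tau(x-HMx)-e$$
belongs to $\lambda\partial\|b_2\|_1$. So $b_2$ is a $u$-tilt for $u=\nabla F(b_2)+c_2$. Using $c=-\nabla F(\hat\beta)$,
$$u-\tau x=[\nabla F(b_2)-\nabla F(b_1)]+[\nabla F(b_1)-\nabla F(\hat\beta)-\tau HMx]-e .$$
The two brackets have norms at most $\Lambda\|e\|/n$ and $\frac L2\tau^2\|X\|\|XMx\|_4^2$. Strong convexity gives $\|b-b_2\|\le\|u-\tau x\|/\gamma$. Finally, $\|b_2-b_1\|=\|e\|/n\le\Lambda\|e\|/(n\gamma)$. Adding the two bounds proves (6). ∎

## Appendix B. Proofs for Properties of Tilts

Consider a regular sample. Let $\bar W$ be diagonal with entries in $[\mu,1]$. Let $\Theta$ be diagonal with entries in $[0,1]$, at most $3s$ of them nonzero. Put
$$\bar H=X^\top\bar WX+\rho I,\qquad J=I+(\bar H/n-I)\Theta .$$
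For $(\bar W,\Theta)=(W,P)$, direct multiplication gives $J^{-1}=G$.

**Lemma 8.** *We have $\|J^{-1}\|\le C$, and in particular $\|G\|\le C$. If $\Theta=P$ outside a set $B$, then $v=J^{-1}u$ satisfies*
$$\|v-Gu\|+\|\Theta v-nMu\|\le C\big(\|(Gu)_B\|+\sqrt n\,\|\bar W-W\|_F\,\|XMu\|_\infty\big).$$

*Proof.* For any $v$, let $b=\Theta v/n$. Then $Jv=\bar Hb+(I-\Theta)v$ and $b^\top(I-\Theta)v\ge0$. By (2), $n\|b\|\le K\|Jv\|$. Since $v=Jv-(\bar H-nI)b$ and $\|\bar H\|\le2Kn$, we get $\|v\|\le C\|Jv\|$.

For the second claim, use
$$JGu-u=(\bar H/n-I)(\Theta-P)Gu+X^\top(\bar W-W)XMu$$
together with $\Theta v-nMu=\Theta(v-Gu)+(\Theta-P)Gu$. ∎

Let $b$ be an $s$-sparse $u$-tilt. Take for $\bar H$ the average Hessian of $F$ on the segment from $\hat\beta$ to $b$. Take for $\Theta_{jj}$ the secant slope of $\operatorname{soft}$ between $w_j$ and $(w_b)_j$, with the convention that it is $P_{jj}$ when the endpoints coincide. Subtracting the optimality conditions gives
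$$J(w_b-w)=u,\qquad n(b-\hat\beta)=\Theta(w_b-w),\qquad n\|b-\hat\beta\|\le\|w_b-w\|\le C\|u\|. \tag{7}$$

We record two consequences of (A1). First,
$$v\text{ independent of }x\ \text{ and }\ \|v\|=O_P(a_n)\quad\Longrightarrow\quad v^\top x=O_P(a_n). \tag{8}$$
Second, $\|x\|=O_P(\sqrt n)$, and on regular samples
$$\mathbb E[\|Gx\|_4^4\mid\mathcal D_n]\le Cn,\qquad\mathbb E[\|XMx\|_4^4\mid\mathcal D_n]\le C/n. \tag{9}$$
Indeed, the rows of $G$ and of $XM$ have norms at most $C$ and $C/\sqrt n$ respectively.

For an observation $Z=(x,y)$, write $g(Z,b)=-\ell'(y,x^\top b)$.

**Lemma 9.** *Assume (A1). Let $\mathcal D$ be a sample of size $n-1$ or $n$, and let $Z$ be an independent observation. Let $g_{\rm out}$ and $g_{\rm in}$ be the values of $g(Z,\cdot)$ at the fits on $\mathcal D$ and on $\mathcal D\cup\{Z\}$. Then*
$$|g_{\rm in}|\le|g_{\rm out}|,\qquad\mathbb E\big[g_{\rm out}^4\mathbf 1\{\mathcal D\text{ regular}\}\big]\le C .$$
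*If both samples are regular, then also $|g_{\rm out}|\le C|g_{\rm in}|$.*

*Proof.* Let $\hat\beta$ and $b$ be the two fits. Then $b$ is a $g_{\rm in}x$-tilt, and
$$g_{\rm out}=g_{\rm in}+a\,x^\top(b-\hat\beta)\quad\text{for some }a\in[0,1].$$
By (5), $g_{\rm in}g_{\rm out}\ge g_{\rm in}^2$. This proves the first claim, for any value of the label. If both samples are regular, then $\|x\|^2\le Kn$, and (7) gives the last claim.

On a regular sample, optimality and (2) give $n\|\hat\beta\|^2/K\le-\nabla F(0)^\top\hat\beta$. Hence
$$\|\hat\beta\|^2\le\frac{K^3}n\sum_i\ell'(y_i,0)^2. \tag{10}$$
The moment bound follows from (10), (A1) and $|g_{\rm out}|\le|\ell'(y,0)|+|x^\top\hat\beta|$. ∎

## Appendix C. Proof of Theorem 2

Let $\xi(t)$ be the quantity displayed in the theorem. It is nondecreasing in $t$. It suffices to show that every subsequence has a further subsequence along which $\mathbb E\min\{1,\xi(t)\}\to0$ for all $t$.

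**Step 1: the law of the margins.** Define measures on $[0,\infty)$ by
$$\pi_n(B)=\frac1n\sum_{j\le p}\big[\mathbb P(|w_j-\lambda|\in B)+\mathbb P(|w_j+\lambda|\in B)\big].$$
Their mass is at most $2K$. Pass to a subsequence along which they converge vaguely to a finite measure $\pi$. Put $\theta(t)=\pi([t,\infty))$. Then $\theta(t)\to0$ as $t\to\infty$, and
$$\limsup_n\pi_n([t,2T])\le\theta(t)\quad\text{for every }T\ge t. \tag{11}$$

Fix $t>0$ and an integer $m$. Below, the constants $C$ do not depend on $t$ or $m$. The $O_P$ and $o_P$ terms may.

**Step 2: two resampled datasets.** Write $Z_i=(x_i,y_i)$, and draw $2m$ fresh observations $\check Z_a=(\check x_a,\check y_a)$. Form $\mathcal D'$ by replacing $Z_1,\dots,Z_m$ with $\check Z_1,\dots,\check Z_m$. Form $\mathcal D''$ by replacing the same observations with $\check Z_{m+1},\dots,\check Z_{2m}$. Both samples have the law of $\mathcal D_n$. Denote their fitted quantities by $\beta',c',w'$ and $\beta'',c'',w''$.

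Let $\mathcal G$ be the event that the following are all regular: $\mathcal D_n$, $\mathcal D'$, $\mathcal D''$, and the $2m$ samples obtained by deleting one fresh observation from $\mathcal D'$ or $\mathcal D''$. By (A2), $\mathbb P(\mathcal G)\to1$. We work on $\mathcal G$.

Put $g_a=g(\check Z_a,\beta')$ for $a\le m$ and $g_a=-g(\check Z_a,\beta'')$ for $a>m$. Lemma 9 gives $\mathbb E[g_a^4\mathbf 1_{\mathcal G}]\le C$.

Relative to $\mathcal D_n$, the fit $\beta'$ is a tilt by
$$\sum_{a\le m}g_a\check x_a-\sum_{i\le m}g(Z_i,\beta')x_i ,$$
and its associated vector is $w'$. By Lemma 9, this tilt has norm $O_P(\sqrt n)$. The same holds for $\beta''$. So (7) gives
$$\|w'-w\|+\|w''-w\|=O_P(\sqrt n),\qquad\|\beta'-\hat\beta\|+\|\beta''-\hat\beta\|=O_P(n^{-1/2}). \tag{12}$$

Let $\bar H=X^\top\bar WX+\rho I$ be the average Hessian of $F$ between $\beta''$ and $\beta'$. Subtracting the two tilt equations yields
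$$\bar H(\beta'-\beta'')+c'-c''=u+u_0,\qquad u=\sum_{a\le2m}g_a\check x_a, \tag{13}$$
where $u_0=\sum_{i\le m}[g(Z_i,\beta'')-g(Z_i,\beta')]x_i$.

For $i\le m$, the vector $x_i$ is independent of $\beta'-\beta''$. So (8) and (12) give $\|u_0\|=O_P(1)$. The Lipschitz property of $\ell''$ and (12) give $\|\bar W-W\|_F=O_P(1)$. By (9), $\|XMu\|_\infty=O_P(n^{-1/4})$.

**Step 3: few features escape.** Let $\delta=w'-w''$ and $\Delta_j=\max\{|w_j'-w_j|,|w_j''-w_j|\}$. Call $j$

- *slow* if $|\delta_j|\le2t$;
- *safe* if $d_j>\max\{t,\Delta_j\}$.

Let $E$ be the set of features that are neither.

Fix $T\ge t$. Suppose that $\Delta_j\le T$ and that none of the six numbers $|w_j\pm\lambda|$, $|w_j'\pm\lambda|$, $|w_j''\pm\lambda|$ lies in $(t,2T]$. If $d_j>t$, then $d_j>2T$, so $j$ is safe. Otherwise $w_j$ is within $t$ of one of the points $\pm\lambda$. Then $w_j'$ and $w_j''$ are within $2T$ of that point, hence within $t$ of it, so $j$ is slow.

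The three samples have the same law. Therefore
$$\frac{\mathbb E|E|}n\le3\pi_n([t,2T])+\mathbb E\min\Big\{K,\frac{\|w'-w\|^2+\|w''-w\|^2}{nT^2}\Big\}.$$
The set $E$ does not depend on $T$. Let $n\to\infty$ and then $T\to\infty$. By (11) and (12),
$$\limsup_n\mathbb E|E|/n\le3\theta(t). \tag{14}$$

**Step 4: the linear response on $S_t$ is small.** For $j\in E$, let $\Theta_{jj}$ be the secant slope of $\operatorname{soft}$ between $w_j''$ and $w_j'$. For $j\notin E$, let $\Theta_{jj}=P_{jj}$. The support of $\Theta$ lies in the union of the three active sets, so it has size at most $3s$. Define $e$ by
$$n(\beta'-\beta'')=\Theta\delta+e,\qquad\text{so that}\qquad c'-c''=(I-\Theta)\delta-e .$$
Then $e_j=0$ if $j$ is safe or belongs to $E$, and $|e_j|\le2t$ if $j$ is slow.

Equation (13) becomes $J\delta=u+u_0-(\bar H/n-I)e$. Lemma 8 with $B=E$ and the estimates of Step 2 give
$$\|\delta-Gu\|\le C\big(t\sqrt n+\|(Gu)_E\|\big)+o_P(\sqrt n).$$
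Every feature of $S_t\setminus E$ is slow, so $\|\delta_{S_t\setminus E}\|\le2t\sqrt p$. Consequently,
$$\|(Gu)_{S_t}\|^2\le C\big(t^2n+\|(Gu)_E\|^2\big)+o_P(n). \tag{15}$$

**Step 5: fresh responses are nearly orthogonal.** Write $v_a=G\check x_a$, so that $Gu=\sum_ag_av_a$. For $a\ne b$, (8) shows that $(v_a)_{S_t}^\top(v_b)_{S_t}=O_P(\sqrt n)$. The coefficients $g_a$ depend on the data, but they are $O_P(1)$. Hence
$$\|(Gu)_{S_t}\|^2=\sum_ag_a^2\|(v_a)_{S_t}\|^2+o_P(n). \tag{16}$$

Next expand $\|Gu\|_4^4$ as a sum over quadruples of indices. Suppose an index $a$ occurs exactly once in a quadruple. The corresponding sum over coordinates is $\check x_a^\top G^\top q$, where $q$ is the coordinatewise product of the other three vectors. The vector $G^\top q$ is independent of $\check x_a$. By Hölder's inequality and (9), $\|q\|\le\|q\|_{4/3}=O_P(n^{3/4})$. So by (8) this term is $o_P(n)$.

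In the remaining quadruples the indices are paired. By Cauchy–Schwarz, their total is at most $3(\sum_ag_a^2\|v_a\|_4^2)^2$. Put
$$V=\frac{\sqrt3}{m\sqrt n}\sum_{a\le2m}g_a^2\|v_a\|_4^2 .$$
Then $\mathbb E[V\mathbf 1_{\mathcal G}]\le C$, by Cauchy–Schwarz, (9) and the fourth-moment bound on $g_a$. Moreover,
$$\|(Gu)_E\|^2\le|E|^{1/2}\|Gu\|_4^2\le mn\,(|E|/n)^{1/2}V+o_P(n). \tag{17}$$

**Step 6: conclusion.** For $a\le m$, let $b_a$ be the fit on $\mathcal D'\setminus\{\check Z_a\}$. By (7) and (12), $\|b_a-\hat\beta\|=O_P(n^{-1/2})$. This difference is independent of $\check x_a$. So (8) and Lemma 9 give
$$|g(\check Z_a,\hat\beta)|\le|g(\check Z_a,b_a)|+o_P(1)\le C|g_a|+o_P(1).$$
Each variable $\xi_a=g(\check Z_a,\hat\beta)^2\|(v_a)_{S_t}\|^2/n$ has the law of $\xi(t)$. Combining (15)–(17),
$$\frac1m\sum_{a\le m}\xi_a\le C\Big(\frac{t^2}m+(|E|/n)^{1/2}V\Big)+o_P(1).$$
The function $y\mapsto\min\{1,y\}$ is concave, subadditive and at most $\sqrt y$. Taking expectations and using Cauchy–Schwarz and (14),
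$$\limsup_n\mathbb E\min\{1,\xi(t)\}\le C\big(t^2/m+\theta(t)^{1/4}\big).$$
Let $m\to\infty$. For any $t_0$, monotonicity then bounds $\limsup_n\mathbb E\min\{1,\xi(t_0)\}$ by $C\theta(t)^{1/4}$ for all $t>t_0$. Letting $t\to\infty$ proves the first claim.

For the second, use $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$ and condition on $(\mathcal D_n,x)$. By (A3),
$$\mathbb E\min\{1,\|(Gx)_{S_t}\|^2/n\}\le K\,\mathbb E\min\{1,\xi(t)\}\to0 .\qquad∎$$

## Appendix D. Proofs of Theorems 3–6

We work on regular samples. Let $b$ be an $s$-sparse $\tau x$-tilt, and let $B=\{j:d_j\le|(w_b)_j-w_j|\}$. The matrix $\Theta$ in (7) equals $P$ outside $B$. Also, by (7),
$$|B\setminus S_t|\le C\tau^2\|x\|^2/t^2,\qquad\sqrt n\,\|\bar W-W\|_F\le C|\tau|\|x\| .$$
Lemma 8 and Hölder's inequality now give, for every $t>0$,
$$n\|b-\hat\beta-\tau Mx\|\le C|\tau|\,\omega_t(\tau), \tag{18}$$
where
$$\omega_t(\tau)=\|(Gx)_{S_t}\|+\big(|\tau|\|x\|/t\big)^{1/2}\|Gx\|_4+|\tau|\|x\|\,\|XMx\|_\infty .$$
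Suppose $\tau=O_P(1)$. By (9), the last term is $O_P(n^{1/4})$. The middle term is $t^{-1/2}$ times an $O_P(\sqrt n)$ variable that does not depend on $t$.

**Proof of Theorem 3.** Apply Theorem 2 in (18), letting $n\to\infty$ and then $t\to\infty$. For each fixed $R$,
$$\sup\big\{\|b-\hat\beta-\tau Mx\|:\ |\tau|\le R,\ b\text{ an }s\text{-sparse }\tau x\text{-tilt}\big\}=o_P(n^{-1/2}). \tag{19}$$
Now $\beta^\star(z)$ is a $\tau^\star x$-tilt, and $|\tau^\star|\le|\ell'(z,\hat y)|\le R$ by the first claim of Lemma 9. By (19), $\tau^\star+\ell'(z,\hat y+\kappa\tau^\star)=o_P(1)$ uniformly in $z$. As a function of $\tau^\star$, the left side has slope at least one and vanishes at $\tau(z)$. So $\tau^\star-\tau(z)=o_P(1)$ uniformly. Since $\|Mx\|=O_P(n^{-1/2})$, the theorem follows. ∎

**Proof of Theorem 4.** Apply Lemma 7 with $\gamma=n/K$. Both $l$ and $\kappa$ are $O_P(1)$, so $k+l\le(1-\alpha/2)n$ with probability tending to one. The fraction of absolute training residuals above $2T$ is at most
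$$\frac1n\#\{i:|y_i|>T\}+\frac{K\|\hat\beta\|^2}{T^2}.$$
By (10) and the tightness of $y_1$, we get $r_*=O_P(1)$. Thus (19) provides (6) with $\eta=o_P(n^{-1/2})$. Then (4) and (9) give $\epsilon_n=o_P(1)$.

If $s=p$, Algorithm 1 has $\gamma\ge n/K$ and $\Lambda\le2Kn$, and again $r_*=O_P(1)$. For every $t$,
$$\|(r_*|Gx|-d)_+\|^2\le r_*^2\|(Gx)_{S_t}\|^2+r_*^4\|Gx\|_4^4/t^2 .$$
So the left side is $o_P(n)$, by Theorem 2 and (9). The second term in the bracket of (3) is $O_P(1)$. Hence the computed $\eta$ is $o_P(n^{-1/2})$, and the computed $\epsilon$ is $o_P(1)$. ∎

**Proof of Theorem 5.** By symmetry, it suffices to prove that the error for $i=n+1$ tends to zero in probability. Here $\beta^{-i}=\hat\beta$, and $\beta^+$ is an $s$-sparse $\tau x$-tilt with $\tau=-\ell_i'$. Lemma 9 gives $|\tau|\le|\ell'(y_{n+1},\hat y)|=O_P(1)$. The first part of Theorem 2 then implies
$$\inf_{t>0}|\tau|\,\omega_t(\tau)=o_P(\sqrt n).$$
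By (18), $x^\top(\beta^+-\hat\beta)=\tau\kappa+o_P(1)$.

Let $A^+$ be the support of $\beta^+$. Let $M^\circ$ be the padded inverse of the $A^+$ block of $\nabla^2F(\beta^+)$, where $F$ still involves only the first $n$ observations. By the Sherman–Morrison formula,
$$\frac{h_i}{1-\ell_i''h_i}=x^\top M^\circ x .$$
Apply Lemma 8 with $u=x$, $\bar H=\nabla^2F(\beta^+)$, and $\Theta$ the projection on $A^+$. This projection equals $P$ outside $B$, and $\Theta J^{-1}x=nM^\circ x$. As in (18), we obtain $n\|M^\circ x-Mx\|\le C\omega_t(\tau)$ for every $t$. Therefore $\tau\,x^\top M^\circ x=\tau\kappa+o_P(1)$, which completes the proof. ∎

**Proof of Theorem 6.** For $s=p$, regularity depends only on $X$. Condition on a regular $X$ with $\min_j\|X_j\|^2\ge n/K$. We first show that
$$\mathbb P(d_j\le t\mid X)\le Ct/\sqrt n\quad\text{for all }j\text{ and }t>0. \tag{20}$$

Replace the label vector $y$ by $y+hX_j$, with $h>0$. Let $\Delta\beta$, $\Delta c$ and $\Delta w$ be the resulting changes. Subtract the two optimality conditions $X^\top\psi(y-X\hat\beta)=\rho\hat\beta+c$, and take the inner product with $he_j-\Delta\beta$. Since $\Delta c^\top\Delta\beta\ge0$,
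$$h(\rho\,\Delta\beta_j+\Delta c_j)\ge N:=\mu\|X(he_j-\Delta\beta)\|^2+\rho\|\Delta\beta\|^2 .$$
There are two cases.

- If $\rho\ge n/(2K)$, then $nh^2/K\le\|hX_j\|^2\le CN$.
- Otherwise $\mu\lambda_{\min}(X^\top X)\ge n/(2K)$, so $N\ge n(h-\Delta\beta_j)^2/(2K)$.

In both cases, either $\Delta\beta_j\ge h/2$ or $\rho\,\Delta\beta_j+\Delta c_j\ge nh/C$. The quantities $\Delta\beta_j$ and $\Delta c_j$ cannot have opposite signs, and $\rho\le Kn$. Hence $\Delta w_j\ge nh/C$.

Choose $h$ to be a constant multiple of $t/n$ such that $\Delta w_j>2t$. For $a=\pm\lambda$, conditionally on $X$,
$$\mathbb P\big(|w_j(y)-a|\le t\big)\le\mathbb P\big(w_j(y+hX_j)>a+t\big)-\mathbb P\big(w_j(y)>a+t\big).$$
The right side is at most the total variation distance between the laws of $y+hX_j$ and $y$. The labels are conditionally independent, so the score in direction $X_j$ has variance at most $K\|X_j\|^2$. The distance is therefore at most $\frac12h\sqrt K\|X_j\|\le Ct/\sqrt n$. This proves (20).

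Now fix $T\ge1$. The second and fourth moments of $(Gx)_j$ give
$$\mathbb E\big[(T|(Gx)_j|-d_j)_+^2\mid\mathcal D_n\big]\le CT^4\min\{1,d_j^{-2}\}.$$
By (20),
$$\mathbb E[\min\{1,d_j^{-2}\}\mid X]\le\int_0^1\mathbb P(d_j\le u^{-1/2}\mid X)\,du\le C/\sqrt n .$$
As in the proof of Theorem 4, $r_*=O_P(1)$; that step did not use (A3). Summing over $j$ gives $\|(r_*|Gx|-d)_+\|=O_P(n^{1/4})$. So (3) gives $\eta=O_P(n^{-3/4})$, and (4) and (9) give $\epsilon=O_P(n^{-1/4})$. ∎
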